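# PAC-Bayesian Analysis of Where to Explore in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We derive a regret bound for contextual bandits that separates the number of states $N$ from the number of actions $K$. The learner holds a prior over an arbitrary finite family of *guides*. A guide is a stochastic policy that may earn little reward and only has to put some probability on good actions. Against an oblivious adversary, the regret to any policy $\rho$ after $T$ rounds is $\tilde O(\sqrt{T(C+Kd)})$. Here $C=\sum_{s,a}\rho(a|s)^2/\pi(a|s)$ measures how well a guide $\pi$ covers $\rho$, and $d$ bounds the complexity of $\pi$ under the prior. The learner knows neither $\pi$ nor $C$. For an arbitrary policy class this gives the rate $\sqrt{T\min_r\{(r-1)N+Kd_r\}}$, where $d_r$ is the entropy of covering the class by lists of $r$ actions. The classical bounds of EXP4 and of independent bandits are the two endpoints of this minimum, and its interior can be polynomially smaller. We prove that, up to logarithmic factors, the rate is the best possible for every sequence of entropies. We also obtain an adaptive $\sqrt T$ bound in terms of the mutual information between states and actions.

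## 1 Introduction

In a contextual bandit problem the learner repeatedly sees a state, chooses an action, and observes the reward of that action only. In recommendation, for example, the states are customers and the actions are items. Both are numerous. A simple model rarely names the best item for every customer, but it may well name a short list that contains it. One would like to learn the model from all customers together, and then search only the short list for each of them.

The standard analyses give no credit for such structure. Running a separate bandit algorithm in each state has regret $\tilde O(\sqrt{NKT})$ (Bubeck and Cesa-Bianchi, 2012). EXP4 has regret $O(\sqrt{KT\ln|\mathcal H|})$ against a policy class $\mathcal H$ (Auer et al., 2002). If the class allows even a choice between two actions in every state, then $\ln|\mathcal H|\ge N\ln 2$, and the bound is again of order $\sqrt{NKT}$. Every bit that is specific to one state is charged the price of exploring all $K$ actions.

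Seldin et al. (2011) proposed to charge a policy only for the side information that it uses. Their PAC-Bayesian bound for the stochastic problem scales with the mutual information between states and actions, at a $T^{2/3}$ cumulative rate. Their algorithm also shares a distribution over actions between the states. They observed that this sharing speeds up learning, but their theorem holds equally without it. This leaves the question of how much can be gained by learning, across states, where to explore.

We answer this question for arbitrary families of exploration distributions, which may depend on the state, and for adversarial states and rewards. The factor $K$ multiplies only the complexity of the shared distribution. Each state pays only for the effective number of actions that this distribution leaves open. A matching lower bound shows that, in general, sharing cannot achieve more.

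The algorithm tests random actions at several accuracies and abandons tests that fall behind a baseline, as Lu and Zhang (2026) do in a stochastic setting. It pays for additional exploration with gains already made, an idea used by Zhang (2026) for switching regret. The main new difficulty is to learn from such tests over an exponentially large family. Tests in different states overlap in time, so their results arrive with long delays. We remove the delay by keeping each result sealed until the posterior has made a further recommendation for the same state. Either this recommendation doubles the exploration of a good action, or the sealed results improve the posterior in expectation.

Section 2 gives definitions and Section 3 presents the results and the algorithm. Section 4 works out examples. Sections 5 and 6 contain the proofs, and Section 7 discusses what remains open.

## 2 Definitions

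Let $\mathcal A$ be a set of $K\ge2$ actions and $\mathcal S$ an arbitrary set of states. The game lasts $T\ge2$ rounds. An oblivious adversary fixes all states and all rewards $R_t(a)\in[0,1]$ in advance. Stochastic problems are included by conditioning on their states and rewards.

We allow side information at $m\ge1$ resolutions, such as country, region and town. At round $t$ the learner observes states $s_t^1,\dots,s_t^m$, plays $A_t$, and observes $R_t(A_t)$. States of different resolutions are regarded as distinct. The usual problem is $m=1$. A state is *visited* whenever it is observed, and $n_s$ is its total number of visits. Sums over $s$ run over visited states unless stated otherwise.

A *policy* is a function $\rho(a|s)\ge0$ such that $\sum_{j,a}\rho(a|s_t^j)=1$ for every $t$. For $m=1$ it is a conditional distribution. The regret to $\rho$ is
$$\Delta(\rho)=\sum_{t=1}^T\Big(\sum_{j,a}\rho(a|s_t^j)R_t(a)-\mathbb E R_t(A_t)\Big).$$

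A *guide* $\pi$ assigns a distribution $\pi(\cdot|s)$ over $\mathcal A$ to every state. With the convention $0/0=0$, the *coverage* of $\rho$ by $\pi$ is
$$C(\rho\|\pi)=\sum_s\sum_a\frac{\rho(a|s)^2}{\pi(a|s)}.$$
For instance, a state contributes $r$ if $\pi$ is uniform on $r$ actions there and $\rho$ plays one of them.

Let $m=1$ and let $\mathcal H$ be a class of maps $h:\mathcal S\to\mathcal A$. An *$r$-list* assigns a set of $r$ actions to every state. It *covers* $h$ if each of these sets contains $h(s)$. The *list entropy* $d_r(\mathcal H)$ is the logarithm of the smallest number of $r$-lists needed to cover all members of $\mathcal H$. It is nonincreasing in $r$, with $d_1=\ln|\mathcal H|$ and $d_K=0$. Lists are familiar from multiclass learning (Charikar and Pabbaraju, 2023). We write $\Delta^*(\mathcal H,N,T)$ for the minimax regret against $\mathcal H$ when at most $N$ distinct states are visited.

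Finally, $L=\lceil C_0(m+\ln(KT))\rceil$, where $C_0$ is a sufficiently large absolute constant. The notation $\tilde O$ hides factors polylogarithmic in $N$, $K$ and $T$ only.

## 3 Main Results

Our main result bounds the regret by the coverage of the policy and the complexity of the guide.

**Theorem 1.** *Let $\mu$ be a prior over a finite set $\Pi$ of guides and let $d\ge1$. Against every oblivious adversary, for every distribution $Q$ over $\Pi$ with $\mathrm{KL}(Q\|\mu)\le d$ and every family of policies $(\rho_\pi)_{\pi\in\Pi}$, Algorithm 1 satisfies*
$$\mathbb E_{\pi\sim Q}\,\Delta(\rho_\pi)\le L^{10}\sqrt{T(\bar C+Kd)},\qquad \bar C=\mathbb E_{\pi\sim Q}\,C(\rho_\pi\|\pi).$$
*In particular, $\Delta(\rho)\le L^{10}\sqrt{T(C(\rho\|\pi)+Kd)}$ for every policy $\rho$ and every guide with $\mu(\pi)\ge e^{-d}$.*

The next theorem determines the regret that list entropies can guarantee.

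**Theorem 2.** *There are absolute constants $c,C_1>0$ with the following property. Let $e_1\ge\dots\ge e_{K-1}\ge C_1\ln(NK)$, let $e_K=0$, and put*
$$\mathsf D=\min_{1\le r\le K}\{(r-1)N+Ke_r\}.$$
*Every class with $d_r(\mathcal H)\le e_r$ for all $r$ satisfies $\Delta^*(\mathcal H,N,T)\le 2L^{10}\sqrt{T\mathsf D}$. Some such class satisfies*
$$\Delta^*(\mathcal H,N,T)\ge c\min\big\{T,\sqrt{T\mathsf D/\ln K}\big\}.$$

Obliviousness is necessary. For policies that use two actions in total, Theorem 2 gives $\tilde O(\sqrt{(N+K)T})$. In contrast, we have the following.

**Theorem 3.** *Let $T\ge NK$, and let $\mathcal H$ consist of the maps on $N$ states that take at most two values. For every learner there is an adversary, whose rewards depend on past actions, such that*
$$\mathbb E\max_{h\in\mathcal H}\sum_t\big(R_t(h(s_t))-R_t(A_t)\big)=\Omega(\sqrt{NKT}).$$

We now describe the algorithm. Theorem 1 is trivial when $Kd>T$, so assume $Kd\le T$ and set
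$$\lambda=\sqrt{Kd/T},\qquad \varepsilon=\lambda/K,\qquad J=L^4,\qquad \alpha=\frac1{3J},\qquad \beta=L^{14}.$$

**Cells and trials.** Number the visits of each state $1,2,\dots$. A *cell* of that state is a set of visit numbers $\{in,\dots,(i+1)n-1\}$, where $i\ge1$ and $n\le T$ is a power of two. Sums over a cell run over the visits that take place. For a cell $D$, let $D^-$ be the interval of the same length immediately before it.

A *trial* is a triple $(B,D,\theta)$. Here $B$ and $D$ are cells of one state with $B\subseteq D^-$, and the *level* $\theta\in[1,T]$ is a power of two. The trial runs during $B$, and its results are read when $D$ begins. Its *layer* consists of its resolution, $|B|$, $|D|$ and $\theta$. There are at most $J$ layers, and we add empty ones to make exactly $J$. In each layer at most one trial runs at any round.

**Specialist routine.** The algorithm uses several copies of the following routine. It combines multi-rate Prod (Gaillard et al., 2014) with implicit exploration (Neu, 2015). Specialist $i$ has a rate $\eta_i>0$ and a weight $\omega_i>0$. At each round it either sleeps or advises a distribution over actions. Let $p_i\propto\eta_i\omega_i$ over the awake specialists. When *called*, the routine draws $i'\sim p$, follows its advice, and updates all awake specialists by
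$$\hat\ell_i=\frac{\mathbb I\{i=i'\}(1-R_t(A_t))}{p_i+2\eta_i},\qquad \omega_i\leftarrow\omega_i\Big(1+\eta_i\Big(\sum_jp_j\hat\ell_j-\hat\ell_i\Big)\Big).$$
Weights do not change when the routine is not called.

One copy is the *main learner*. Let $y_t$ be the expected reward of its action distribution at round $t$, and let $\Gamma_t$ be the sum of its awake rates. Define the *net advantage*
$$g_t(a)=R_t(a)-y_t-4\Gamma_t.$$
Write $g_B(a)$ for its sum over a cell $B$, and $g_s(a)$ for its sum over all visits of $s$.

---

**Algorithm 1.** Initialize $q\leftarrow\mu$ and $W\leftarrow\lambda$. At each round do the following.

1. **New states.** For each state visited for the first time, add to the main learner one specialist per action, with weight $1$ and rate $\varepsilon$, awake on the visits of that state.

2. **Recommend, then read.** Process the cells $D$ that begin now in a fixed order. If $s$ is the state of $D$, first set
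$$u_D(a)=W\sum_\pi q(\pi)\pi(a|s).$$
Then read the votes $(B,D,\theta,a)$ addressed to $D$, and compute
$$X_D(\pi)=\sum_{\text{votes with }u_D(a)\le2w_B(a)}\frac{\varepsilon}{w_B(a)}\min\Big\{1,\frac{\lambda\theta\,\pi(a|s)}{\beta}\Big\}.\tag{1}$$
Update $q(\pi)\propto q(\pi)(1+X_D(\pi))$. Increase $W$ by $\theta/(\beta T)$ for every vote read.

3. **Open trials.** For each cell $B$ that begins now, put $n=|B|$ and
$$w_B(a)=\varepsilon+\sum_{\text{cells }D'\supseteq B}u_{D'}(a),$$
where the sum is over cells of the same state. A trial $(B,D,\theta)$ is *open* if
$$L^5n\le\theta^2\qquad\text{and}\qquad L^5n\|w_B\|_1\le\theta\le n.\tag{2}$$
An open trial has $k=\lceil\theta^2/(L^5n)\rceil$ *reference slots* and $k$ *test slots*. Independently, each slot holds action $a$ with probability $\theta w_B(a)/k$, and is otherwise empty. By (2), these probabilities sum to at most one.
   - Each occupied reference slot joins the main learner as a specialist with weight $1$ and rate $L/\theta$, awake on $B$.
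   - If some test slot is occupied, the trial gets its own copy of the routine, its *local learner*. It has one specialist of weight $T^{-3}$ per occupied test slot, and one of weight $1$ that advises the main learner's distribution. All its rates are $L/(\alpha\theta)$.

4. **Play.** With probability $1/3$ each:
   - call the main learner;
   - choose a uniform layer and call the local learner of its running trial;
   - choose a uniform layer and a uniform test slot of its running trial, and play the action in that slot.

   If the chosen learner or slot does not exist, is empty, or has been abandoned, draw from the main learner's distribution and change no weights.

5. **Vote.** Each occupied test slot that has not been abandoned adds
$$\frac k\alpha R_t(A_t)\,\mathbb I\{\text{slot chosen}\}-3R_t(A_t)\,\mathbb I\{\text{main learner called}\}-4\Gamma_t$$
to its score, which starts at zero. The slot is *abandoned* if its score falls below $-L\theta$. If it reaches the end of $B$ with score at least $3\theta/4$, it casts a sealed vote $(B,D,\theta,a)$ for its action $a$.

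---

For a local learner define $y'_t$ and $\Gamma'_t$ in the same way as $y_t$ and $\Gamma_t$, and put $Z=\sum_{t\in B}(y'_t-y_t+4\Gamma'_t)$. For a trial without a local learner put $Z=\Gamma'_t=0$. Averaging over Step 4 gives the regret decomposition
$$\Delta(\rho)=\mathbb E\sum_{s,a}\rho(a|s)g_s(a)+\mathbb E\,\mathrm{Cost}-\mathbb E\,\mathrm{Gain},\tag{3}$$
where $\mathrm{Gain}=\alpha\sum_{\text{trials}}Z$ and
$$\mathrm{Cost}=4\sum_t\Gamma_t+4\alpha\sum_{\text{trials}}\sum_{t\in B}\Gamma'_t+\sum_{\substack{\text{occupied}\\\text{test slots}}}\frac\alpha k\sum_{t\text{ active}}(y_t-R_t(a)).$$
A slot is active on the rounds of $B$ up to and including its abandonment. The following three statements bound the three terms of (3). In all of them $W_*$ is the final value of $W$.

**Theorem 4.** *Under the conditions of Theorem 1,*
$$\mathbb E\,\mathbb E_Q\sum_{s,a}\rho_\pi(a|s)g_s(a)\le2L^8T\,\mathbb EW_*+5L^{9.5}\sqrt{T(\bar C+Kd)}.$$

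**Lemma 1.** $\mathbb E\,\mathrm{Cost}\le2L^7T\,\mathbb EW_*+1$.

**Lemma 2.** $\mathbb E\,\mathrm{Gain}\ge3L^8T\,\mathbb E(W_*-\lambda)-2$.

When these are substituted into (3), the gain cancels the terms in $W_*$. What remains is at most $3L^8\lambda T+3+5L^{9.5}\sqrt{T(\bar C+Kd)}$. Since $\lambda T=\sqrt{KdT}$, Theorem 1 follows.

**Comments on Theorem 1.** The policy $\rho$ need not belong to $\Pi$ or to its convex hull, and it may earn far more than every guide. The bound adapts to the coverage automatically. It does require the complexity budget $d$, and some such tuning is to be expected because general model selection is impossible in contextual bandits (Marinov and Zimmert, 2021). We have not optimized the power of $L$.

**Comments on Algorithm 1.** A test of level $\theta$ on $n$ rounds costs about $n/\theta$ and is started about $\theta w_B(a)$ times in expectation. Thus $w_B(a)$ is the exploration cost per round at every level. Because the reference slots are drawn in the same way as the test slots, only a few test slots can beat the main learner. The local learner can therefore collect enough reward to pay for all the votes. The running time is polynomial in $|\Pi|$, $K$, $m$ and $T$, and the competing policies are never enumerated.

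**Comparison with state-of-the-art.** The closest results that we know concern a small fixed set of $r$ good actions.

- Lee et al. (2023) and Lu and Zhang (2026) study stochastic problems whose states form $r$ groups with identical mean rewards for all actions. The latter obtain $\tilde O(\sqrt{r(N+K)T})$.
- Azizi et al. (2022) do not require identical rewards, but their states arrive one after another. Their bound has a term of order $TN^{-1/3}$ unless optimal actions are identifiable.
- Khodak et al. (2023) also consider consecutive tasks. They bound the regret by an entropy of the estimated optimal actions, and pass to the true ones under a gap condition.

Theorem 1 gives the rate of Lu and Zhang, for bounded rewards, without identical means, stochasticity, gaps, or any order of arrival. That is its special case of state-independent guides. In general, the candidate actions may change with the state according to any unknown rule, at a price logarithmic in the number of rules. By Theorem 3, no analysis that remains valid against adaptive adversaries, such as that of EXP4.P (Beygelzimer et al., 2011), can give these rates.

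## 4 Examples

We apply Theorem 1 with a uniform prior over three families of guides. In the first two examples $m=1$ and at most $N$ states are visited.

**Corollary 1 (rankings).** *Let $\mathcal F$ be a finite family of at least two rankers, each of which orders the actions in every state. One algorithm guarantees, for all $h:\mathcal S\to\mathcal A$ and all $f\in\mathcal F$,*
$$\Delta(h)=\tilde O\bigg(\sqrt{T\Big(\sum_s\mathrm{rank}_f(h(s)\,|\,s)+K\ln|\mathcal F|\Big)}\bigg).$$

*Proof.* Take $\pi_f(a|s)\propto1/\mathrm{rank}_f(a|s)$. The normalizing constant is at most $1+\ln K$. ∎

Thus each state pays for the rank of its best action under the best ranker, in place of $K$.

**Corollary 2 (few policies).** *Let $\mathcal F$ be a finite family of at least two maps $\mathcal S\to\mathcal A$, and fix $r$. One algorithm has regret $\tilde O(\sqrt{rT(N+K\ln|\mathcal F|)})$ to every $h$ for which there are $f_1,\dots,f_r\in\mathcal F$ with $h(s)\in\{f_1(s),\dots,f_r(s)\}$ in all states.*

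*Proof.* Take as guides the uniform mixtures of $r$-tuples from $\mathcal F$. One of them covers $h$ with coverage at most $rN$. ∎

Constant maps give $\tilde O(\sqrt{r(N+K)T})$. This is the structure of the experiment of Seldin et al. (2011), where the optimal policy uses $1$, $3$, $7$ or all of $20$ actions.

For the last example let $\mathcal S=\{1,\dots,N\}$, and let sums run over all of $\mathcal S$. For a conditional distribution $\rho(a|s)$ and a uniform state, let $\bar\rho$ be the marginal of the action and $I_\rho$ the mutual information. The information of order two (Sibson, 1969) is
$$I^{(2)}_\rho=2\ln\sum_a\Big(\frac1N\sum_s\rho(a|s)^2\Big)^{1/2}.$$

**Corollary 3 (mutual information).** *One algorithm guarantees, for all $\rho$ simultaneously,*
$$\Delta(\rho)=\tilde O\Big(\sqrt{T\big(N\min\{KI_\rho,\ e^{I^{(2)}_\rho}-1\}+K^2\big)}\Big).$$

*Proof.* Arrange the states as the leaves of a tree with $m=\lceil\log_2N\rceil+1$ levels and at most two children per node. Use its levels as resolutions. For a node $v$ let $\rho_v(a)=\min_{s\in v}\rho(a|s)$. Put $\tilde\rho(a|v)=\rho_v(a)-\rho_{\mathrm{parent}(v)}(a)\ge0$, where the subtracted term is zero at the root. These values telescope along each path, so $\tilde\rho$ is a policy with the same rewards as $\rho$.

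Let $\sigma_a^2=\sum_s(\rho(a|s)-\bar\rho(a))^2$ and $\sigma=\sum_a\sigma_a$. On each level, $\sum_v(\rho_v(a)-\bar\rho(a))^2\le\sigma_a^2$. Hence $\sum_v\tilde\rho(a|v)^2\le\bar\rho(a)^2+6m\sigma_a^2$.

Take as guides the state-independent distributions whose probabilities are multiples of $1/(2K)$. There are at most $8^K$ of them. For every distribution $p$ one of them satisfies $\pi\ge p/2$, because $\sum_a\lceil Kp(a)\rceil\le2K$. Choose $p(a)=\frac12\bar\rho(a)+\frac12\sigma_a/\sigma$, or $p=\bar\rho$ if $\sigma=0$. Then $C(\tilde\rho\|\pi)\le4+24m\sigma^2$.

The Cauchy–Schwarz and Pinsker inequalities give $\sigma^2\le2KNI_\rho$. Minkowski's inequality gives
$$e^{I^{(2)}_\rho/2}=\sum_a\sqrt{\bar\rho(a)^2+\sigma_a^2/N}\ge\sqrt{1+\sigma^2/N}.\qquad∎$$

The first term of the minimum gives the $\sqrt T$ rate and the adversarial extension that Seldin et al. (2011) asked for, although for a different algorithm and with the information measured on the competing policy. The second term can be smaller by a factor of order $K$.

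## 5 Proofs of Theorem 4 and Lemmas 1 and 2

Call a quantity *polynomial* if it is at most a fixed power of $KTL$. We take $C_0$ so large that $m$ and $\log_2T+1$ are at most $L/100$, and that each of the finitely many polynomial bounds used below is at most $e^{L/1000}$.

A state begins $\lfloor n_s/n\rfloor$ cells of length $n$. Hence the trials that begin satisfy
$$\sum_{\text{trials}}|B|\le JT,\qquad\text{and also}\qquad\|w_B\|_1\le LW_*.\tag{4}$$
Since $k,\theta\le T$, we have $W_*\le\lambda+T^2$. Consequently $W_*/\lambda$, $w_B(a)/\varepsilon$, the numbers of slots and specialists, and the absolute values of the three random variables in (3) are all polynomial.

**Lemma 3.** *Suppose that the specialist routine is called with probability $\alpha_0$ at each round, independently of the past, and that the initial weights sum to at most $\Omega$. Let $y_t,\Gamma_t$ refer to this copy, and let $R_t(i)$ be the expected reward of the advice of $i$. If $i$ has initial weight $\omega$, then, conditionally on the history at its creation,*
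$$\mathbb E\exp\Big(\alpha_0\eta_i\sum_{t:\ i\text{ awake}}(R_t(i)-y_t-4\Gamma_t)\Big)\le\Omega/\omega.$$

*Proof.* Fix a round and condition on the past. Put $\ell_i=1-R_t(i)$, $\bar\ell=\sum_jp_j\hat\ell_j\in[0,1]$ and $x_i=\eta_i(\bar\ell-\hat\ell_i)$, with $\hat\ell=0$ when the routine is not called. Then $x_i\ge-1/2$ and $\sum_i\omega_ix_i=0$. Thus all weights stay in $(0,\Omega]$. Also
$$\frac1{1+x_i}\le1-x_i+2\eta_i^2(\bar\ell^2+\hat\ell_i^2).$$
We have $\mathbb E\bar\ell^2\le\alpha_0$ and
$$\mathbb E[\hat\ell_i+2\eta_i\hat\ell_i^2]\le\alpha_0\ell_i\frac{p_i+2\eta_i}{p_i+2\eta_i}=\alpha_0\ell_i,\qquad
\mathbb E\bar\ell=\alpha_0\sum_j\frac{p_j^2\ell_j}{p_j+2\eta_j}\ge\alpha_0(1-y_t-2\Gamma_t).$$
As $\eta_i\le\Gamma_t$, it follows that $\mathbb E[1/(1+x_i)]\le\exp(-\alpha_0\eta_i(R_t(i)-y_t-4\Gamma_t))$. Therefore the exponential in the lemma, divided by the current weight of $i$, is a supermartingale. ∎

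**Lemma 4.** *With probability at least $1-e^{-L/1000}$ all of the following hold.*

*(a) $g_s(a)\le L/\varepsilon$ for all $s,a$, and $g_B(a)\le\theta/4$ whenever $a$ occupies a reference slot of $(B,D,\theta)$.*

*(b) While a test slot is active, its score is within $\theta/4$ of the corresponding partial sum of $g_t(a)$.*

*(c) Every trial that casts a vote has $Z\ge\theta/4$.*

*(d) No trial casts more than $L$ votes.*

*Proof.* By Lemma 3 and Markov's inequality, the exponent in Lemma 3 exceeds $L/100$ with probability at most $e^{-L/200}$ for any given specialist of any copy. For the main learner, where $\alpha_0=1/3$, this gives (a).

The error of a score is a martingale. By (2), $k/\alpha\le6\theta^2/(Ln)\le6\theta/L$. Its increments are therefore bounded by $b=12\theta/L$, and its total conditional variance by $V=12\theta^2/L$. Freedman's (1975) inequality bounds the probability of ever deviating by $x$ by $2\exp(-x^2/(2V+2bx/3))$. For $x=\theta/4$ this is $2e^{-L/416}$, which gives (b).

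By (b), a vote for $a$ implies $g_B(a)\ge\theta/2$. The bound for the corresponding specialist of the local learner then gives
$$Z\ge\sum_{t\in B}(R_t(a)-y_t)-\theta/100\ge\theta/4,$$
which is (c).

For (d), rank the $2k$ slots of a trial by $\sum_{t\in B}R_t(a)$, with empty slots last and ties broken at random. The rewards are fixed in advance, and the slots are i.i.d. given the history when they are drawn. So the top $L$ are all test slots with probability at most $2^{-L}$. By (a) and (b), every voting slot ranks above every reference slot.

A union bound over polynomially many events completes the proof. ∎

We call the event of Lemma 4 *good*. Off this event, a polynomially bounded variable contributes at most $1$ to its expectation.

**Proof of Lemma 1.** On the good event, (b) and the abandonment rule give $\sum_{t\text{ active}}(y_t-R_t(a))\le(L+\frac14)\theta+1\le2L\theta$. Multiplied by $\alpha/k$, this is at most $L^2n/\theta$. An occupied reference slot adds at most $4Ln/\theta$ to the first term of Cost. A local learner adds at most $8Ln/\theta$ per occupied test slot to the second term.

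An open trial has $\theta\|w_B\|_1$ occupied slots of each kind in conditional expectation. The specialists of Step 1 cost $4m\lambda T$. By (4),
$$\mathbb E\,\mathrm{Cost}\le(L^2+12L)\,JT\,L\,\mathbb EW_*+4m\lambda T+1\le2L^7T\,\mathbb EW_*+1.\qquad∎$$

**Proof of Lemma 2.** Fix a trial. Let $F$ be the event that it casts a vote and the good event holds, and put $x=LZ/\theta$. Lemma 3, applied to the specialist that follows the main learner, gives $\mathbb Ee^{-x}\le1+T^{-2}$. Since
$$x\,\mathbb I_{F^c}\ge(1-e^{-x})\mathbb I_{F^c}\ge1-e^{-x}-\mathbb I_F,$$
we get $\mathbb E[x\,\mathbb I_{F^c}]\ge-T^{-2}-\mathbb P(F)$. Together with (c), this gives $\mathbb EZ\ge\theta\,\mathbb P(F)/8-1/T$.

On the good event, (d) gives $\beta T(W_*-\lambda)\le L\sum_{\text{trials}}\theta\,\mathbb I_F$. Summing over at most $JT$ trials,
$$\mathbb E\,\mathrm{Gain}\ge\frac{\alpha\beta}{8L}\,T\,\mathbb E(W_*-\lambda)-2.$$
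Finally, $\alpha\beta/(8L)=L^9/24\ge3L^8$. ∎

We turn to Theorem 4. A completed cell $B$ is *$(a,\theta)$-clean* if $g_B(a)\ge\theta$ and every initial partial sum of $g_t(a)$ over $B$ is at least $-(L-1)\theta$. On the good event, every test slot of level $\theta$ that holds $a$ on such a cell casts a vote.

Call $(B,D,\theta,a)$ a *miss* if the trial is open, $B$ is $(a,\theta)$-clean, $D$ begins during the game, and $u_D(a)\le2w_B(a)$. Whether $a$ was actually tested plays no role in this definition. The next two lemmas show that a large advantage forces a miss, and that misses are few.

**Lemma 5.** *On the good event, for every visited $s$ and every $a$,*
$$g_s(a)\le2L^2\big(\sqrt{L^5n_s}+L^6n_sW_*+\theta_{s,a}\big),$$
*where $\theta_{s,a}\le1/\varepsilon$ is either zero or the level of a miss for action $a$ in state $s$.*

*Proof.* We may assume $g_s(a)\ge L^2$. Choose a power of two $\theta$ with $L^2\theta\le g_s(a)<2L^2\theta$. By Lemma 4(a), $\theta\le1/\varepsilon$.

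Let $S_i$ be the sum of $g_t(a)$ over the first $i$ visits of $s$. It increases by at most one per visit. Put $\ell=\lfloor\log_2T\rfloor+1$. For $j=0,\dots,L-1$, let $i_2$ be the first index with $S_{i_2}\ge jL\theta+2\ell\theta$, and let $i_1$ be the last earlier index with $S_{i_1}\le jL\theta$. On $[i_1,i_2]$ the sums lie in the band
$$(jL\theta-1,\ jL\theta+2\ell\theta+1).$$
The visits $i_1+1,\dots,i_2$ split into at most $2\ell$ cells. One of them has advantage at least $\theta$, and it is clean because the band has width at most $(L-1)\theta$. The bands are disjoint, so we obtain disjoint clean cells $B_1,\dots,B_L$ in increasing order.

All the values $w_{B_i}(a)/\varepsilon$ lie between $1$ and $e^{L/1000}$. They cannot double at every step, so $w_{B_{i+1}}(a)\le2w_{B_i}(a)$ for some $i$. Let $D$ be the right half of the smallest dyadic interval of nonnegative integers that contains $B_i$ and $B_{i+1}$. Then $D$ is a cell, $B_i\subseteq D^-$ and $B_{i+1}\subseteq D$. Hence
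$$u_D(a)\le w_{B_{i+1}}(a)\le2w_{B_i}(a).$$

If $(B_i,D,\theta)$ is open, we have a miss and set $\theta_{s,a}=\theta$. Otherwise set $\theta_{s,a}=0$. Cleanliness implies $\theta\le|B_i|$, so by (2) and (4) either $\theta<\sqrt{L^5n_s}$ or $\theta<L^6n_sW_*$. ∎

For a cell $D$ of state $s$, define
$$Y_D(\pi)=\varepsilon\sum_{\text{misses }(B,D,\theta,a)}\theta\min\Big\{1,\frac{\lambda\theta\,\pi(a|s)}\beta\Big\}.$$

**Lemma 6.** *If $\mathrm{KL}(Q\|\mu)\le d$, then $\mathbb E\,\mathbb E_Q\sum_D\min\{1,Y_D(\pi)\}\le Ld$.*

*Proof.* Consider the reading at $D$. Let $q$ and $W$ be the values before it, and $W'$ the value after it. Every vote counted in (1) satisfies $\mathbb E_q\pi(a|s)\le2w_B(a)/W$. Since $\varepsilon\lambda=d/T$,
$$\mathbb E_qX_D\le\frac{2\varepsilon\lambda}{\beta W}\sum_{\text{votes}}\theta=2d\,\frac{W'-W}W.$$
By Bernoulli's inequality, $\ln(1+\mathbb E_qX_D)\le2d\ln(W'/W)$. The change of measure inequality $\mathbb E_Qf\le\mathrm{KL}(Q\|\mu)+\ln\mathbb E_\mu e^f$ now gives, on every run,
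$$\mathbb E_Q\sum_D\ln(1+X_D)\le d+\sum_D\ln(1+\mathbb E_qX_D)\le d+2d\ln(W_*/\lambda).\tag{5}$$

Define $X^\circ_D(\pi)$ by the summands of (1), but sum over the test slots whose trial and action form a miss addressed to $D$. On the good event $X^\circ_D\le X_D$.

Generate every slot from its own independent uniform variable. Condition on all the randomness except the variables of the test slots addressed to $D$. Until $u_D$ has been issued, these slots affect only their own scores, their own local learners, and actions played when the main learner is not called. None of these affects the main learner, the scores of other trials, $q$, $W$, or the future states and rewards. The conditioning therefore determines the misses addressed to $D$ and their intensities $w_B$, and it leaves the slots independent with their prescribed laws.

Conditionally, $X_D^\circ(\pi)$ is thus a sum of independent variables $x_i\in[0,1]$ with total mean $Y_D(\pi)$. Hence
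$$\mathbb E\min\{1,X^\circ_D\}\ge1-\prod_i(1-\mathbb Ex_i)\ge1-e^{-Y_D}\ge\tfrac12\min\{1,Y_D\}.$$
Using $\min\{1,x\}\le\ln(1+x)/\ln2$ and (5), the quantity in the lemma is at most $\frac2{\ln2}(d+2dL/1000)+2\le Ld$. ∎

**Proof of Theorem 4.** Assume $\bar C<\infty$. Multiply Lemma 5 by $\rho(a|s)$, where $\rho=\rho_\pi$, and sum over $s$ and $a$.

For the first term, $(\sum_a\rho(a|s))^2\le\sum_a\rho(a|s)^2/\pi(a|s)$ and $\sum_sn_s=mT$. So the Cauchy–Schwarz inequality bounds its total by $2L^5\sqrt{T\,C(\rho\|\pi)}$. The second term totals $2L^8TW_*$, since $\sum_{s,a}\rho(a|s)n_s=T$.

For the third term, let $\xi\ge1$. For numbers $\rho,\pi\in[0,1]$ and $\theta\ge0$,
$$\rho\theta\le\frac{\beta\rho^2}{\xi\lambda\pi}+\xi\theta\min\Big\{1,\frac{\lambda\theta\pi}\beta\Big\}.$$
This is immediate when the minimum equals one, and otherwise follows from the arithmetic-geometric mean inequality. In every state we also have $\sum_a\rho(a|s)\theta_{s,a}\le1/\varepsilon$. Taking the better of the two bounds in each state, and using subadditivity of $\min\{1,\cdot\}$,
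$$\sum_{s,a}\rho(a|s)\theta_{s,a}\le\frac{\beta\,C(\rho\|\pi)}{\xi\lambda}+\frac\xi\varepsilon\sum_D\min\{1,Y_D(\pi)\}.$$
By Lemma 6 and $d/\varepsilon=\lambda T$, the right side has expectation at most $\beta\bar C/(\xi\lambda)+L\xi\lambda T$ over the run and over $Q$. Choose $\xi\lambda=L^{6.5}\sqrt{(\bar C+Kd)/T}$, which is at least $\lambda$. The third term then contributes at most $4L^{9.5}\sqrt{T(\bar C+Kd)}$. Adding the first two terms, and $1$ for the complement of the good event, proves the theorem. ∎

## 6 Proofs of Theorems 2 and 3

Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We use $H^2\le\mathrm{KL}$. We also use that $\mathrm{KL}(P\|P')\le(2+\ln r)H^2(P,P')$ whenever $dP/dP'\le r$ (Yang and Barron, 1998).

**Proof of Theorem 2.** For the upper bound, use EXP4 if the minimum is attained at $r=1$. Otherwise apply Theorem 1 to the uniform distributions on the covering $r$-lists, with coverage at most $rN$ and $d=\max\{1,e_r\}$.

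For the lower bound, let $r_0$ be the smallest index with $r_0N\ge Ke_{r_0}$. Put $r=\max\{r_0,2\}$ and $d=e_{r-1}$. If $r_0=1$, then $\mathsf D\le Kd\le N$. Otherwise $\mathsf D\le2rN$ and $Kd>(r-1)N$. In both cases $\min\{rN,Kd\}\ge\mathsf D/4$. It therefore suffices to force regret $T\gamma/16$, where
$$\gamma=c'\min\Big\{1,\sqrt{rN/T},\sqrt{Kd/(T\ln K)}\Big\}$$
and $c'$ is a small absolute constant. Replacing $N$ by $\min\{N,T\}$ does not change $\gamma$, so assume $N\le T$.

*The class.* Label $r\lfloor K/r\rfloor\ge K/2$ of the actions by pairs $(b,z)$, with a group $b\le\lfloor K/r\rfloor$ and a position $z\le r$. Let $M=\lfloor e^d/K\rfloor$ and $\mathcal S=\{1,\dots,r\}^M$. The class consists of the maps $h_{b,j}(s)=(b,s(j))$ with $j\le M$. It has at most $e^d$ members, and the groups cover it by at most $K$ lists of size $r$. Its list entropies are thus bounded as required. For $C_1$ large, $\ln M\ge d/2$, and $\zeta=\sqrt r\,M^{-1/4}$ satisfies $N^2\zeta\ln r\le1/16$.

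*The null process.* There are $N$ phases of $n=\lfloor T/N\rfloor$ rounds. Leftover rounds repeat the last state and have zero rewards. In phase $i$ the state is a fresh uniform $s_i$, and each group $b$ has one good action $(b,z_{i,b})$. Rewards are independent Bernoulli variables, with mean $\frac12+\gamma$ for good actions and $\frac12$ for all others. Under $\mathbb P_0$, all positions $z_{i,b}$ are independent and uniform.

Let $f_i$ be the fraction of good plays in phase $i$. If all actions were given mean $\frac12$ in this phase, its expectation would be at most $1/r$. Each good play contributes at most $4\gamma^2$ to the divergence from that process to the actual one. By the Pinsker and Jensen inequalities,
$$\mathbb E_0f_i\le1/r+\gamma\sqrt{2n/r}\le5/8.\tag{6}$$

*The planted process.* Fix a group $b$ that is played at most $2rT/K$ times in expectation under $\mathbb P_0$. Under $\mathbb P_1$, draw $j^*$ uniformly and set $z_{i,b}=s_i(j^*)$, leaving everything else unchanged. Then $h_{b,j^*}$ always plays a good action.

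Let $\mathcal T_i$ be the learner's view after phase $i$, including its random seed. Given $\mathcal T_{i-1}$ and $s_i$, let $P^z$ be the law of the observations in phase $i$ when $z_{i,b}=z$ and the other positions are uniform. Let $\bar P$ be the average of these laws. The likelihood ratio of $\mathcal T_i$ under $\mathbb P_1(\cdot\,|\,j^*=j)$ with respect to $\mathbb P_0$ is the product $\Lambda_{j,i}$ of the ratios $dP^{s_{i'}(j)}/d\bar P$ over phases $i'\le i$. Let $\tau$ be the first $i$ with $\Lambda_{j^*,i}>\sqrt M$.

We claim that every $[0,1]$-valued function $f$ of $\mathcal T_i$ and the positions of phase $i$ satisfies
$$\mathbb E_1[f\,\mathbb I\{\tau\ge i\}]\le\mathbb E_0f+N\zeta.\tag{7}$$
The argument is a version of the leftover hash lemma (Impagliazzo et al., 1989). Let $\tilde\Lambda_{j,i}=\Lambda_{j,i}\mathbb I\{\max_{i'\le i}\Lambda_{j,i'}\le\sqrt M\}$, and put
$$V_i=\frac1M\sum_j\tilde\Lambda_{j,i},\qquad U_i=\frac rM\sum_j\tilde\Lambda_{j,i-1}\mathbb I\{s_i(j)=z_{i,b}\}.$$
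The left side of (7) equals $\mathbb E_0[fU_i]$. Under $\mathbb P_0$, given $\mathcal T_{i-1}$ and $z_{i,b}$, the indicators are independent with mean $1/r$. So $U_i$ has conditional mean $V_{i-1}$ and conditional variance at most $rV_{i-1}/\sqrt M$. As $\mathbb E_0V_{i-1}\le1$, we get $\mathbb E_0|U_i-V_{i-1}|\le\zeta$. Bayes' rule gives $V_i\le\mathbb E_0[U_i|\mathcal T_i]$. Starting from $V_0=1$, induction and Jensen's inequality give $\mathbb E_0(U_i-1)_+\le i\zeta$. This proves (7).

*The planted index stays hidden.* Put $\kappa_i=\mathrm{KL}(P^{z_{i,b}}\|\bar P)\in[0,\ln r]$. Let $n_z$ count the plays of $(b,z)$ in phase $i$. For $z\ne z'$, compare $P^z$ and $P^{z'}$ with the law in which both positions are good. The triangle inequality and the chain rule give
$$H^2(P^z,P^{z'})\le8\gamma^2\big(\mathbb E^zn_{z'}+\mathbb E^{z'}n_z\big).$$
By convexity of $H^2$,
$$\frac1r\sum_z\mathrm{KL}(P^z\|\bar P)\le\frac{2+\ln r}{r^2}\sum_{z,z'}H^2(P^z,P^{z'})\le\frac{16(2+\ln r)\gamma^2}r\,\mathbb E_{\bar P}\sum_zn_z.$$
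Sum over phases, use the choice of $b$, and apply (7) to $\kappa_i/\ln r$. This yields
$$\mathbb E_1\ln\Lambda_{j^*,\min\{\tau,N\}}=\sum_i\mathbb E_1[\kappa_i\mathbb I\{\tau\ge i\}]\le32(2+\ln r)\gamma^2T/K+1.$$
The negative part of this logarithm has expectation at most $\mathbb E_1[1/\Lambda_{j^*,\min\{\tau,N\}}]\le1$. Therefore, for $c'$ small and $C_1$ large,
$$\mathbb P_1(\tau\le N)\le\frac{64(2+\ln r)\gamma^2T/K+4}{\ln M}\le\frac18.$$
With (6) and (7), we obtain $\mathbb E_1f_i\le\frac58+\frac18+\frac18=\frac78$. The expected regret to $h_{b,j^*}$ is thus at least $Nn\gamma/8\ge T\gamma/16$. States and rewards were drawn independently of the learner's actions, so some fixed sequence forces this regret. ∎

**Proof of Theorem 3.** Show each state for $n=\lfloor T/N\rfloor\ge K$ consecutive rounds, with zero rewards on leftover rounds. Put $n_0=\lceil32n/K\rceil$ and $\gamma=1/(48\sqrt{n_0})$. In each state draw independent uniform signs $\sigma_a$. Action $a$ has Bernoulli rewards with mean $\frac12+\sigma_a\gamma$ until it has been played $n_0$ times in that state. After that it is *exhausted* and has mean $\frac12$.

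Fix a state. Let $n_a\le n_0$ count the plays of $a$ before exhaustion, and let $P_\pm$ be the laws of the learner's view given $\sigma_a=\pm1$. The chain rule gives $H^2(P_+,P_-)\le16\gamma^2\mathbb E_+n_a\le32\gamma^2\mathbb En_a$. By the Cauchy–Schwarz inequality,
$$2\,\mathbb E[\sigma_an_a]=\mathbb E_+n_a-\mathbb E_-n_a\le H(P_+,P_-)\sqrt{4n_0\mathbb En_a}\le\tfrac14\mathbb En_a.$$
So the learner earns at most $n/2+\gamma n/8$ in this state in expectation.

Now draw one uniform pair of distinct actions $(a,a')$, independently of the game. Consider the policy that plays $a$ in the states where $\sigma_a=1$, and $a'$ in the others. The sign of its action has mean $\frac12$. In each state at most $K/32$ actions are exhausted, so this happens to $a$ or $a'$ with probability at most $\frac1{16}$. The policy therefore earns at least $n/2+\gamma n(\frac12-\frac1{16})$ per state in expectation. The regret is at least $\frac5{16}Nn\gamma=\Omega(\sqrt{NKT})$. ∎

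## 7 Discussion

We have determined, in terms of list entropies, how much a contextual bandit can gain by learning where to explore. Exploring all $K$ actions is needed only in proportion to the information that the states share. The remaining cost depends on how many candidates this information leaves in each state.

The results have several limitations. They concern expected cumulative regret, whereas Seldin et al. (2011) give per-round guarantees with high probability. The logarithmic factors are large, and the algorithm enumerates the guides. Theorem 2 is tight for the hardest class with given list entropies, and particular classes may be easier. Finally, for $m=1$ every visited state contributes at least one to the coverage. It would be interesting to replace this contribution by $\chi^2(\rho(\cdot|s)\|\pi(\cdot|s))$ for general guides, as Corollary 3 does for state-independent ones.
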